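# A Short Proof of Convergence of Average-Reward Off-Policy Control Algorithms in Weakly Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wan & Sutton (2022) that Differential Q-learning and RVI Q-learning converge in weakly communicating MDPs. Existing proofs combine a stability theorem for asynchronous stochastic approximation, a limit-set theorem, and a global analysis of associated differential equations. We replace all three by one estimate: the Bellman error is asymptotically negligible compared with the largest iterate seen so far. Boundedness and convergence both follow at once. The proof uses the original assumptions, and it also covers the inter-option and intra-option algorithms.

## 1 Introduction

An agent whose interaction with its environment never ends is naturally judged by its reward per time step. Two basic off-policy algorithms for this objective are RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) and Differential Q-learning (Wan, Naik, & Sutton 2021a). Wan & Sutton (2022) extended their convergence theory, and that of two options algorithms (Wan, Naik, & Sutton 2021b), to weakly communicating models. The difficulty is that the update is not a contraction, and the optimality equation may have solutions that do not differ by a constant.

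Existing proofs use the ordinary differential equation (ODE) method. Wan & Sutton describe the solution set using the theory of Schweitzer & Federgruen (1978). They then appeal to the stability criterion of Borkar & Meyn (2000) and to a theorem on chain transitive limit sets. Yu, Wan, & Sutton (2024) found gaps in the earlier stability arguments on which this proof builds, and closed them by extending the Borkar–Meyn theorem to the required asynchronous setting. The simplest complete proof we know consists of that work together with Wan, Yu, & Sutton (2024), whose ODE analysis builds on Borkar & Soumyanath (1997).

There are also direct analyses of *synchronous* RVI Q-learning (Bravo & Cominetti 2022; Kar et al. 2026). They use the fact that the reward-rate estimate moves all entries of the table equally, which fails when one entry is updated at a time.

In this paper, we treat the asynchronous algorithms directly. Let $Q_n$ be the table of estimates, $h(Q_n)$ its expected update direction, and $m_n=1+\max_{k\le n}\|Q_k\|$. The proof has two steps:

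1. $\|q\|\le C(1+\|h(q)\|)$ for every table $q$, by a maximum principle.
2. $h(Q_n)=o(m_n)$. Otherwise the table would have been moving at a speed of order $m_n$, in a fixed direction, for an arbitrarily long time. Its whole past lies in a ball of radius $m_n$, so this is impossible.

Together these give $\|Q_n\|\le C+o(m_n)$. Hence the iterates are bounded, and step 2 becomes $h(Q_n)\to0$. We need no limiting ODE, no stability or limit-set theorem, and no information about the solution set, not even that it is nonempty.

Several ingredients are borrowed. Step 2 adapts the asymptotic regularity argument for nonexpansive maps of Ishikawa (1976) and Edelstein & O'Brien (1978). Scaling noise by a running maximum goes back at least to Tsitsiklis (1994), and running maxima also appear in Kar et al. (2026) and Mahadevan et al. (2026). Estimates over finite time windows are standard (Kushner & Clark 1978). Our contribution is to apply the asymptotic regularity argument directly to the noisy, asynchronous, possibly unbounded iterates.

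## 2 Preliminaries

Consider an MDP with finite sets of states $\mathcal S$, actions, and rewards, and a finite set of options $\mathcal O$. Option $o$ picks actions with probabilities $\pi(a\mid s,o)$ and stops on arriving at $s$ with probability $\beta(s,o)$.

**Assumption 1.** From every state, every option has a positive probability of stopping within $|\mathcal S|$ steps.

Durations therefore have geometric tails, so durations and cumulative rewards have finite variances. Let $\mathcal I=\mathcal S\times\mathcal O$ and $d=|\mathcal I|$. For $i=(s,o)$, let $r(i)$ be the expected cumulative reward, $l(i)\ge1$ the expected duration, and $P(i,s')$ the probability of stopping at $s'$. These define a semi-MDP (SMDP). The MDP itself is the case in which the options are the actions and $l=\mathbf 1$, the all-one vector.

The model is *weakly communicating* if there is a set $\mathcal C$ of states such that no transition leaves $\mathcal C$, each state of $\mathcal C$ can be reached from each other one, and all remaining states are transient under every stationary policy. It is *communicating* if $\mathcal C=\mathcal S$.

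The reward rate $J(\pi,s)$ of a stationary policy $\pi$ started at $s$ is the limit of the expected reward of the first $n$ stages divided by their expected duration. In a weakly communicating model, $r_*=\sup_\pi J(\pi,s)$ is the same for all $s$ (Puterman 1994). Write
$$V_q(s)=\max_o q(s,o),\qquad Tq=PV_q .$$
The optimality equation is
$$q=r-r_*\,l+Tq. \tag{1}$$

We use the maximum norm $\|\cdot\|$ and the span seminorm $\operatorname{sp}(q)=\max q-\min q$. Products of two vectors are entrywise. The letter $C$ denotes constants that may change from line to line. We use two textbook facts.

- *Martingale convergence.* A series of martingale differences converges almost surely (a.s.) if its conditional variances are a.s. summable.
- *Gronwall's inequality.* If $z$ is bounded and measurable and $z(\tau)\le\varepsilon+\lambda\int_\tau^t z$ for all $\tau\in[t-H,t]$, where $\varepsilon,\lambda\ge0$, then $z\le\varepsilon e^{\lambda H}$ on that interval.

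## 3 Convergence Results

At step $n$, each algorithm selects a nonempty set $Y_n\subseteq\mathcal I$ on the basis of the history and observes a fresh transition. The transitions may form a single trajectory, but need not. Let $\nu(n,i)$ count the updates of $i$ before step $n$. The update is
$$Q_{n+1}=Q_n+a_n\delta_n,\qquad a_n(i)=\begin{cases}\alpha_{\nu(n,i)}&i\in Y_n,\\0&i\notin Y_n.\end{cases} \tag{2}$$

The next three assumptions are those of Wan & Sutton (2022). Let $\Gamma(n)=\sum_{k=0}^n\alpha_k$ and $N(n,x)=\min\{k>n:\Gamma(k)-\Gamma(n)\ge x\}$.

**Assumption 2.** The $\alpha_n$ are positive and square summable, and $\Gamma(n)\to\infty$.

**Assumption 3.** For each $x\in(0,1)$, we have $\sup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$, and $\Gamma(\lfloor yn\rfloor)/\Gamma(n)\to1$ uniformly in $y\in[x,1]$.

**Assumption 4.** For some $\Delta>0$ and every $i$, $\liminf_n\nu(n,i)/(n+1)\ge\Delta$ a.s. For every $x>0$ and all $i,j$, the following ratio a.s. has a limit as $n\to\infty$:
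$$\sum_{k=\nu(n,i)}^{\nu(N(n,x),i)}\alpha_k\ \Big/\sum_{k=\nu(n,j)}^{\nu(N(n,x),j)}\alpha_k .$$

Both MDP algorithms update the single pair $i=(S_n,A_n)$, with
$$\delta_n(i)=R_{n+1}-\bar R_n+V_{Q_n}(S_{n+1})-Q_n(i).$$
*RVI Q-learning* takes $\bar R_n=f(Q_n)$, where $f$ satisfies the following.

**Assumption 5.** The function $f$ is Lipschitz, and there is $u>0$ with $f(q+c\mathbf 1)=f(q)+uc$ for all $q$ and $c$.

Wan & Sutton also require $f$ to be homogeneous, which we do not need.

*Differential Q-learning* uses $\bar R_{n+1}=\bar R_n+\eta\sum_{i\in Y_n}a_n(i)\delta_n(i)$ with $\eta>0$. As Wan et al. (2021a) observed, this again means $\bar R_n=f(Q_n)$, for
$$f(q)=\bar R_0+\eta\sum_i\big(q(i)-Q_0(i)\big). \tag{3}$$
This $f$ satisfies Assumption 5. In both cases, let $\mathcal Q_\infty$ be the set of solutions of (1) with $f(q)=r_*$.

**Theorem 1.** *Let the MDP be weakly communicating and let Assumptions 2–5 hold. Then, for both algorithms, almost surely,*
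$$\operatorname{dist}(Q_n,\mathcal Q_\infty)\to0,\qquad \bar R_n\to r_*,\qquad J(\pi_n,s)\to r_*\ \text{ for all }s, \tag{4}$$
*where $\pi_n$ is any policy greedy with respect to $Q_n$.*

The two options algorithms update $\bar R_n$ as Differential Q-learning does, so (3) holds for them too.

*Inter-option Differential Q-learning* runs option $O_n$ from $S_n$. It observes the cumulative reward $R_{n+1}$, the duration $D_{n+1}$, and the final state $S_{n+1}$. It updates only $i=(S_n,O_n)$, with
$$\delta_n(i)=\frac{R_{n+1}+V_{Q_n}(S_{n+1})-Q_n(i)}{L_n(i)}-\bar R_n,\qquad L_{n+1}(i)=L_n(i)+\gamma_{\nu(n,i)}\big(D_{n+1}-L_n(i)\big).$$
Here $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$. The definition presupposes $L_n(i)\neq0$, which is automatic if $L_0>0$.

*Intra-option Differential Q-learning* takes one action $A_n$ of the current option $O_n$. It updates $i=(S_n,o)$ for every $o$, with
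$$\delta_n(i)=\frac{\pi(A_n\mid S_n,o)}{\pi(A_n\mid S_n,O_n)}\Big(R_{n+1}-\bar R_n+(1-\beta)Q_n(S_{n+1},o)+\beta V_{Q_n}(S_{n+1})-Q_n(i)\Big),$$
where $\beta=\beta(S_{n+1},o)$. As always with importance sampling, the denominator must be positive for every action for which the numerator is. Wan & Sutton leave this implicit, and Appendix A.2 shows that it cannot be dropped.

**Theorem 2.** *Let the SMDP be weakly communicating and let Assumptions 1–4 hold. Then (4) holds almost surely for both options algorithms.*

These two statements contain Theorems 1–4 of Wan & Sutton (2022).

**Remark.** A single trajectory eventually abandons transient states, so Assumption 4 cannot hold for them. Suppose it holds only for pairs with states in a set $\mathcal S'\supseteq\mathcal C$ that is closed under the kind of transition the algorithm samples. One takes $\mathcal S'=\mathcal C$, except that the intra-option algorithm also needs the states reachable by single steps of the options. Suppose also that $f$ satisfies Assumption 5 as a function of these entries when the others are fixed.

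Then the other entries eventually freeze, the entries on $\mathcal S'$ converge to the set $\mathcal Q_\infty$ of the restricted model, and the last two limits in (4) hold unchanged (Appendix A.3). The condition on $f$ is automatic for (3). RVI Q-learning needs it, since otherwise $f$ could read only a frozen entry.

## 4 Characterization of the Expected Update

Define the Bellman error $\mathcal E(q)=r-f(q)\,l+Tq-q$. The expected update direction of each algorithm has the form
$$h(q)=(I-K)\,\mathcal E(q),\qquad\text{where}\quad K\ge0,\quad K^n\to0,\quad (I-K)\,l=\mathbf 1,\quad (I-K)P\ge0. \tag{5}$$
For the MDP algorithms, $K=0$ and $h=\mathcal E$. The matrices $K$ for the options algorithms are given in Appendix A.2. Note that $I-K$ is invertible.

**Lemma 1.** *In a weakly communicating model under Assumption 5, $h$ is Lipschitz and*

*(a) $h(q+c\mathbf 1)=h(q)-uc\mathbf 1$;*

*(b) the map $q\mapsto q+h(q)$ is nonexpansive for $\operatorname{sp}$;*

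*(c) $\|q\|\le C(1+\|h(q)\|)$ for all $q$.*

*Proof.* Put $g(q)=Kq+(I-K)PV_q$, so that
$$q+h(q)=(I-K)r+g(q)-f(q)\mathbf 1 .$$
Each entry of $g(q)$ is a fixed convex combination of entries of $q$ and $V_q$. Hence each entry of $g(q)-g(q')$ lies between $\min(q-q')$ and $\max(q-q')$. This gives the Lipschitz property, (a), and (b).

For (c), we first show that $g(q)-q=c\mathbf 1$ forces $q$ to be constant. By (5), this equation says $Tq-q=c\,l$. A largest entry of $q$ gives $c\le0$ and a smallest gives $c\ge0$, so $q=PV_q$. Thus $V_q(s)\ge (PV_q)(s,o)$ for every $o$, with equality for greedy $o$.

It follows that the set of minimizers of $V_q$ is closed under all options, and the set of maximizers is closed under a greedy policy. Each set contains a recurrent state of that policy, so each meets $\mathcal C$. The first set, being closed under all options, contains $\mathcal C$. The two sets therefore intersect, so $V_q$ and $q=PV_q$ are constant.

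The function $\operatorname{sp}(g(q)-q)$ is continuous, positively homogeneous, and unchanged by adding constants to $q$. We have just shown that it is positive on the compact set $\{\min q=0,\ \max q=1\}$. Hence
$$\operatorname{sp}(q)\le C\operatorname{sp}(g(q)-q)\le C(1+\|h(q)\|).$$
Finally, write $q=q'+c\mathbf 1$ with $c=\min q$, so that $\|q'\|=\operatorname{sp}(q)$. By (a), $uc\mathbf 1=h(q')-h(q)$, which gives a bound of the same form for $|c|$. ∎

The claim about constant $q$ corresponds to Lemma 3 of Wan & Sutton (2022). The next lemma is a form of the classical bounds of Odoni (1969).

**Lemma 2.** *In a weakly communicating model, let $\pi$ be greedy with respect to $q$, and let $|\mathcal E(q)|\le\varepsilon$ on $\mathcal C\times\mathcal O$. Then, for every state $s$,*
$$f(q)-\varepsilon\le J(\pi,s)\le r_*\le f(q)+\varepsilon .$$

*Proof.* For $s\in\mathcal C$, the quantity
$$r(s,o)-f(q)\,l(s,o)+(PV_q)(s,o)-V_q(s)$$
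is at most $\varepsilon$ for every $o$, and at least $-\varepsilon$ for greedy $o$. Sum it over the first $n$ stages of a stationary policy and take expectations. The $V_q$ terms telescope, and the expected number of stages outside $\mathcal C$ is bounded. So
$$\mathbb E[\text{reward}]-f(q)\,\mathbb E[\text{duration}]$$
is at most $n\varepsilon+O(1)$ for every policy, and at least $-n\varepsilon-O(1)$ for $\pi$. Divide by the expected duration, which is at least $n$, and let $n\to\infty$. ∎

## 5 Proof of Theorems 1 and 2

Let $m_n=1+\max_{k\le n}\|Q_k\|$. Let $\mathcal F_n$ be the history just before the transition of step $n$ is sampled; it determines $Q_n$ and $Y_n$. Each algorithm can be written as
$$Q_{n+1}=Q_n+a_n\big(h(Q_n)+M_{n+1}+\epsilon_n\big), \tag{6}$$
where, almost surely,
$$\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]=O(m_n^2),\qquad \epsilon_n=o(m_n). \tag{7}$$
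Here $M_{n+1}=\delta_n-\mathbb E[\delta_n\mid\mathcal F_n]$ on $Y_n$, and both noise terms are zero off $Y_n$. For the MDP algorithms, (7) is immediate, with $\epsilon_n=0$. Appendix A.2 checks it for the options algorithms.

We measure time by the mean step size:
$$\bar a_n=\frac1d\sum_i a_n(i),\qquad t_n=\sum_{k<n}\bar a_k .$$
By Assumption 2, $\sum_n a_n(i)^2<\infty$, $\bar a_n\to0$, and $t_n\to\infty$. Also $a_n(i)\le d\,\bar a_n$.

The role of Assumptions 3 and 4 is to make all entries advance at the same speed. This is due to Borkar (1998, 2000) for eventually nonincreasing step sizes. Appendix A.1 proves it without that restriction.

**Lemma 3.** *Almost surely, for every $H>0$ and every $i$, we have $\sum_{j=k}^{n-1}(a_j(i)-\bar a_j)\to0$ as $n\to\infty$, uniformly over $k\le n$ with $t_n-t_k\le H$.*

Define step functions by
$$x(t)=Q_n,\qquad y(t)=h(Q_n),\qquad m(t)=m_n\qquad\text{for }t_n\le t<t_{n+1}.$$
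Below, $m$ always means $m(t)$. Estimates are for fixed $H$ as $t\to\infty$, and are uniform over $\tau$ in the window $[t-H,t]$. Since $h$ is Lipschitz, there is a constant $C_0$, independent of $H$, such that
$$\|x(\tau)\|\le m,\qquad \|y(\tau)\|\le C_0\,m\qquad\text{for all }\tau\le t. \tag{8}$$

**Lemma 4.** *Almost surely, for every $H>0$,*
$$x(t)-x(\tau)=\int_\tau^t y+o(m). \tag{9}$$

*Proof.* Round $\tau$ and $t$ down to grid points $t_k$ and $t_n$. This changes the integral by $o(m)$ and leaves the other terms unchanged. So it suffices to prove
$$Q_n-Q_k=\sum_{j=k}^{n-1}\bar a_jh(Q_j)+o(m_n)$$
uniformly over $k\le n$ with $t_n-t_k\le H+1$. On this window, $k\to\infty$ and $\sum_{j=k}^{n-1}a_j(i)\le d(H+1)$. We use summation by parts twice, in the form
$$\Big|\sum_{j=k}^{n-1}b_jw_j\Big|\le\max_{k\le k'<n}\Big|\sum_{j=k'}^{n-1}b_j\Big|\cdot\Big(|w_k|+\sum_{j=k+1}^{n-1}|w_j-w_{j-1}|\Big). \tag{10}$$

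First we remove the noise. Take $b_j=a_j(i)M_{j+1}(i)/m_j$ and $w_j=m_j$. The series $\sum b_j$ converges a.s., by (7) and martingale convergence. Since $m_j$ is nondecreasing, (10) gives $\sum_{j=k}^{n-1}a_jM_{j+1}=o(m_n)$. Also $\sum_{j=k}^{n-1}a_j\epsilon_j=o(m_n)$. So by (6), throughout the window,
$$X_k:=Q_n-\sum_{j=k}^{n-1}a_jh(Q_j)=Q_k+o(m_n). \tag{11}$$

Next we remove the asynchrony. The increments of $X_j$ are $a_jh(Q_j)$, so $h(X_j)$ has size and total variation $O(m_n)$ on the window. Take $b_j=a_j(i)-\bar a_j$ and $w_j=h(X_j)(i)$. Then (10) and Lemma 3 give
$$\sum_{j=k}^{n-1}(a_j-\bar a_j\mathbf 1)\,h(X_j)=o(m_n).$$
By (11), replacing $h(X_j)$ by $h(Q_j)$ here costs only $o(m_n)$. We may therefore replace $a_j$ by $\bar a_j$ in (11). ∎

The next lemma is the main step. It is deterministic.

**Lemma 5.** *On every sample path on which (9) holds for all $H$, we have $y(t)=o(m)$.*

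*Proof.* We treat first the span of $y$ and then its constant part.

**The span.** Let $\mu=\limsup_t\operatorname{sp}(y(t))/m(t)$, which is finite by (8). There are finitely many functionals of the form $\phi(q)=q(i)-q(j)$. So we can fix one of them, and a sequence of times $t\to\infty$, along which $\phi(y(t))=\mu m+o(m)$. For these $t$, put
$$z(\tau)=\mu m-\phi(y(\tau)),\qquad\text{so that } z(t)=o(m).$$
Since $m(\cdot)$ is nondecreasing, $\operatorname{sp}(y(\tau))\le\mu m+o(m)$ on the window. Therefore
$$\begin{aligned}
z(\tau)-z(t)&=\phi\big(y(t)-y(\tau)\big)\\
&\le\operatorname{sp}\big(x(t)-x(\tau)\big)-\phi\big(x(t)-x(\tau)\big)&&\text{by }\phi\le\operatorname{sp}\text{ and Lemma 1(b)}\\
&\le\int_\tau^t\big(\operatorname{sp}(y)-\phi(y)\big)+o(m)&&\text{by (9)}\\
&\le\int_\tau^t z+o(m).
\end{aligned}$$
By Gronwall's inequality, $z\le o(m)$ on the window. That is, $\phi(y)\ge\mu m-o(m)$ on all of $[t-H,t]$. Now (8) and (9) give
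$$4m\ge\phi\big(x(t)-x(t-H)\big)\ge\mu Hm-o(m).$$
Thus $\mu\le4/H$ for every $H$, and $\mu=0$.

**The constant part.** Let $c(\tau)$ be the first entry of $y(\tau)$. Because $\mu=0$, we have $y(\tau)=c(\tau)\mathbf 1+o(m)$ on the window, now for all $t\to\infty$. So (9) reads
$$x(\tau)=x(t)-\mathbf 1\int_\tau^t c+o(m).$$
Applying the Lipschitz map $h$ and using Lemma 1(a), we get
$$c(\tau)=c(t)+u\int_\tau^t c+o(m).$$
The function $c(t)e^{u(t-\tau)}$ satisfies this relation with no error term. Gronwall's inequality, applied to the absolute difference, gives $c(t-H)=c(t)e^{uH}+o(m)$. By (8),
$$\limsup_t|c(t)|/m(t)\le C_0e^{-uH}.$$
Letting $H\to\infty$ completes the proof. ∎

*Proof of Theorems 1 and 2.* By Lemmas 4 and 5, $h(Q_n)=o(m_n)$ almost surely. By Lemma 1(c), there is an $n_0$ such that $\|Q_n\|\le C+m_n/2$ for all $n\ge n_0$. Hence
$$m_n\le\max\{m_{n_0},\,1+C+m_n/2\},$$
so $m_n$ is bounded. It follows that $h(Q_n)\to0$, and so $\mathcal E(Q_n)\to0$.

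Lemma 2 now gives $\bar R_n=f(Q_n)\to r_*$ and $J(\pi_n,s)\to r_*$. Every limit point $q$ of the bounded sequence $Q_n$ satisfies $\mathcal E(q)=0$ and $f(q)=r_*$, and thus lies in $\mathcal Q_\infty$. Therefore $\operatorname{dist}(Q_n,\mathcal Q_\infty)\to0$. ∎

## 6 Conclusions

The convergence of all four algorithms follows from the two estimates $\|q\|\le C(1+\|h(q)\|)$ and $h(Q_n)=o(m_n)$. The first comes from weak communication. The second uses only that $h$ is Lipschitz and has properties (a) and (b) of Lemma 1.

The geometry of $\mathcal Q_\infty$ plays no part, and we have not reproved its connectedness. As in Wan & Sutton (2022), the convergence is to a set. Yu, Wan, & Sutton (2025) obtain convergence to a single point under further conditions on the step sizes and the update schedule.

## A Proofs

### A.1 Proof of Lemma 3

This proof concerns only the step sizes and the update counts.

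**Comparing step sizes.** For each $\theta\in(0,1/2)$ there is a $C$ such that
$$\alpha_j\le C\alpha_n\qquad\text{whenever }n\text{ is large and }\theta n\le j\le(1-\theta)n. \tag{12}$$
For nonincreasing step sizes, this is immediate from Assumption 3. In general we use a standard device from regular variation (Bingham, Goldie, & Teugels 1987).

By Assumption 3, the Borel sets
$$U_\kappa=\{x\in(0,1):\alpha_{\lfloor xk\rfloor}>\kappa\alpha_k\text{ for some }k\}$$
decrease to the empty set as $\kappa\to\infty$. Fix $\kappa$ so that $U_\kappa$ has measure less than $\theta^2/4$. Consider the integers $k$ with $j<k<n$.

- If $\alpha_k>\kappa\alpha_n$, then $U_\kappa$ contains $[k/n,(k+1)/n)$.
- If $\alpha_j>\kappa\alpha_k$, then $U_\kappa$ contains $[j/k,\,j/(k-1))$.

Within each family the intervals are disjoint and have length at least $\theta/n$. So each case occurs for fewer than $\theta n/4$ values of $k$. There are at least $\theta n-1\ge\theta n/2$ values of $k$, so one of them satisfies $\alpha_j\le\kappa\alpha_k\le\kappa^2\alpha_n$. This proves (12).

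In all four algorithms, each $Y_n$ is a cell of a fixed partition of $\mathcal I$. If there is only one cell, the lemma is trivial. Otherwise, Assumption 4, applied to $i$ and to a pair in another cell, gives $\theta n\le\nu(n,i)\le(1-\theta)n$ for large $n$, with $\theta=\Delta/3$. Hence
$$\alpha_{\nu(n,i)}\le C\alpha_n\qquad\text{for large }n. \tag{13}$$

Assumption 3 also gives $\Gamma(2n)/\Gamma(n)\to1$, so $\Gamma(n)=O(n^{1/3})$. Summing (12), with $\theta=1/3$, over $2j<n\le3j$ gives $j\alpha_j\le C\,\Gamma(3j)$. Thus $\alpha_j=O(j^{-2/3})$.

**Blocks.** Call $\sigma_i(n)=\sum_{k<n}a_k(i)=\sum_{k<\nu(n,i)}\alpha_k$ the *clock* of $i$. By Assumptions 3 and 4, $\sigma_i(n)/\Gamma(n)\to1$.

Fix a rational $x>0$, and divide time into blocks $[n_p,n_{p+1})$, where $n_0=0$ and $n_{p+1}=N(n_p,x)$. Then $\Gamma(n_{p+1})-\Gamma(n_p)\to x$, so $p=O(n_p^{1/3})$ and $\alpha_{\nu(n_p,i)}=O(p^{-2})$. The sums in Assumption 4 therefore satisfy
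$$b_p(i):=\sum_{k=\nu(n_p,i)}^{\nu(n_{p+1},i)}\alpha_k=\sigma_i(n_{p+1})-\sigma_i(n_p)+O(p^{-2}). \tag{14}$$
So for every $i$, the partial sum $b_0(i)+\dots+b_{p-1}(i)$ is asymptotic to $\Gamma(n_p)$, which tends to infinity. The ratio $b_p(i)/b_p(j)$ has a limit by Assumption 4. By the Stolz–Cesàro theorem, this is also the limit of the ratio of the partial sums, so it equals $1$.

**Windows.** Let $t_n-t_k\le H$ and $n\to\infty$, so that $k\to\infty$. The interval $[k,n)$ consists of whole blocks and at most two partial blocks, and each clock advances by at most $dH$ on it.

On the whole blocks, the total advances of two clocks differ by $o(1)$, because $b_p(i)/b_p(j)\to1$ and the errors in (14) are summable. On a partial block, each clock advances by at most $Cx+o(1)$, by (13), where $C$ does not depend on $x$.

So the advances of any two clocks on $[k,n)$ differ by at most $2Cx+o(1)$. Since $x$ can be arbitrarily small and $t_n$ is the mean of the clocks, the lemma follows. ∎

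The form of $Y_n$ was used only to obtain (13). If the step sizes are eventually nonincreasing, (13) follows directly from Assumptions 3 and 4. In that case the proof covers arbitrary nonempty sets $Y_n$, as in Yu et al. (2024).

### A.2 Verifying (5)–(7) for the options algorithms

**Inter-option.** Take $K=\operatorname{diag}(1-1/l(i))$, which is the transformation of Schweitzer (1971). It satisfies (5) because $l\ge\mathbf 1$. For $i\in Y_n$,
$$\epsilon_n(i)=\Big(\frac1{L_n(i)}-\frac1{l(i)}\Big)(r+TQ_n-Q_n)(i).$$
Cumulative rewards have finite variance, so (7) holds once we know that $L_n(i)\to l(i)$ a.s.

Fix $i$. Let $\lambda_n=\gamma_{\nu(n,i)}$ if $i\in Y_n$, and $\lambda_n=0$ otherwise. By martingale convergence, the tails
$$z_n=\sum_{k\ge n}\lambda_k\big(D_{k+1}-l(i)\big)$$
exist and tend to $0$. The sequence $w_n=L_n(i)-l(i)+z_n$ satisfies $w_{n+1}=(1-\lambda_n)w_n+\lambda_nz_n$. Since $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$, we get $w_n\to0$, as required.

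**Intra-option.** For $i=(s,o)$, let $r_1(i)$ be the expected reward of the option's first step. Let $B(i,s')$ be the probability that this step reaches $s'$ and the option stops. Let $K(i,(s',o))$ be the probability that it reaches $s'$ and the option continues. All other entries of $K$ are zero.

Assumption 1 gives $K^n\to0$. Conditioning on the first step gives
$$r=r_1+Kr,\qquad l=\mathbf 1+Kl,\qquad P=B+KP.$$
So $K$ satisfies (5), and
$$h(q)=r_1-f(q)\mathbf 1+Kq+BV_q-q .$$
Here $\mathcal F_n$ includes $S_n$ and $O_n$ but not $A_n$. Importance sampling then gives $\mathbb E[\delta_n(i)\mid\mathcal F_n]=h(Q_n)(i)$ for $i\in Y_n$. The ratios take finitely many values, so (7) holds with $\epsilon_n=0$.

To see that the support condition is needed, take one state and two actions, with rewards $1$ and $0$. Take two one-step options, one always choosing the first action and one choosing uniformly, and execute only the first. Near $\mathcal Q_\infty$, the second option's $\delta_n$ is close to $1/4$, so the iterates cannot converge to that set, which is a single point.

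### A.3 Proof of the Remark

Assumption 4 on $\mathcal S'$ forces the trajectory to enter $\mathcal S'$. It then stays there, and all other entries are frozen. Condition on the history up to the entry time. From then on, the same algorithm runs on the model restricted to $\mathcal S'$, with the frozen values inserted in $f$. This model is weakly communicating, with the same class $\mathcal C$.

The proof of Lemma 3 applies unchanged to the pairs on $\mathcal S'$, and its conclusion is unaffected by dropping finitely many steps. Section 5 therefore shows that the restricted table is bounded, that it converges to the restricted solution set, and that $\mathcal E(Q_n)\to0$ on $\mathcal S'\times\mathcal O$. Lemma 2 needs the Bellman error only on $\mathcal C\times\mathcal O$. Applied to the full model, it gives $\bar R_n\to r_*$ and $J(\pi_n,s)\to r_*$ for every $s\in\mathcal S$. ∎
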